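# On the Identifiability of the Ranks of Arbitrary Tensor Networks via Prior Predictive Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior predictive matching recovers the ranks of a probabilistic tensor model from moments of its entries. The existing theory treats four topologies and reports that the Tucker model fails. We characterize rank identifiability for arbitrary tensor networks with at least three modes, allowing cycles, hidden cores, and latent indices shared by many factors. For Gaussian or Gamma priors with generic hyperparameters, the ranks are identifiable if and only if every latent index joins at least two factors and no two indices join the same factors. In that case finitely many moments determine both the ranks and the topology, without knowledge of the noise law. The same holds for bounded location-scale priors. The required moment order does not depend on the ranks, but it must grow with the number of factors. For arbitrary priors we also give exact second-moment criteria for networks without hidden cores and for tree-like networks. In particular, Tucker ranks have a closed form in the first two moments, which corrects the earlier negative result.

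## 1 INTRODUCTION

A tensor factorization describes a multi-way array through small factors joined by latent indices. The PARAFAC/CP, Tucker, Tensor Train (TT) and Tensor Ring (TR) models are the familiar cases, and tensor networks provide a common language for them and their relatives (Kolda and Bader, 2009; Cichocki et al., 2016). In each model the ranges of the latent indices, called the **ranks**, have to be chosen.

With priors on the factors, one can choose the ranks by matching moments of the prior predictive distribution. This was done for matrices by da Silva et al. (2023). For tensors, da Silva et al. (2026) showed that first and second moments identify the CP, TT and TR ranks, and stated that they do not identify the Tucker ranks. They left arbitrary networks and higher moments open. Kuśmierczyk et al. (2026) have since used fourth moments to find the rank of a product of two centered Gaussian matrices. We know of no result for general networks.

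The difficulty comes from *hidden* factors, which carry no observed index. The Tucker core is an example. With hidden factors the moments are no longer monomials, so taking logarithms does not linearize them, and a latent index may lie far from every observed one. We therefore ask: *for which tensor networks do prior predictive moments determine the ranks?*

Call a network *simple* if each latent index joins at least two factors and no two indices join the same factors. We prove the following results for tensors with at least three modes.

1. **Every simple network is identifiable (Theorem 4.2).** For Gaussian, Gamma or bounded location-scale priors, all ranks, and almost all hyperparameters, finitely many moments determine the topology and the ranks, up to relabelling hidden factors.
2. **Simplicity and high moments are both needed (Section 3).** For Gaussian and Gamma priors no other network is identifiable, and no fixed moment order works for all simple networks.
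3. **Second moments have exact criteria on two large classes (Section 5).** These hold for all priors with nonzero means and positive variances. They cover CP, TT, TR, lattices, Tucker and hierarchical Tucker, and they reverse the Tucker theorem of da Silva et al. (2026).
4. **Moment matching is consistent (Section 6)** for every simple network, given independent replicates of the tensor.

Several of our tools are known. Second moments of random tensor networks were written as Ising partition functions by Hayden et al. (2016) and, for nonzero means, by Jiang et al. (2024). The reduction to finitely many moments through Hilbert's basis theorem follows Belkin and Sinha (2010). Our argument for trees adapts the spectral method of Chang (1996). In related work, Assaad (2026) recovers a polynomial up to orthogonal equivalence from its moments at correlated Gaussian inputs; such inputs are not available for hidden factors. Our main new ingredient is Proposition 4.1, which we prove by studying high moments at complex values of the hyperparameters.

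## 2 A MOMENT FRAMEWORK FOR TENSOR NETWORKS

**Notation.** The observed tensor has $M\ge3$ modes, of sizes $N_1,\dots,N_M\ge2$. The set of factors is $P=V\sqcup H$, with $n=|P|$. There is one *visible* factor for each mode, so $V=[M]$, and $H$ is the set of hidden factors. A *bond* $e$ is a latent index $\beta_e\in[r_e]$ together with the nonempty set of factors that use it. We also write $e$ for this set. Put
$$\beta_p=(\beta_e)_{e\ni p},\qquad D_p=\prod_{e\ni p}r_e,\qquad R=\prod_e r_e .$$

**Definition 2.1 (The Probabilistic Tensor Network).** The rate tensor is
$$\eta_{\mathbf i}=\sum_\beta\ \prod_{p\in V}\theta^{(p)}_{i_p,\beta_p}\prod_{p\in H}\theta^{(p)}_{\beta_p}.$$
All factor entries are independent. Those of factor $p$ share a law with mean $\mu_p\ne0$ and variance $\sigma_p^2\in(0,\infty)$. Given $\eta$, the observations $Y_{\mathbf i}$ are independent with means $\eta_{\mathbf i}$.

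**Observable moments.** An *observable moment of order $k$* is an expectation $\mathbb E[Y_{\mathbf i_1}\cdots Y_{\mathbf i_k}]$ at pairwise distinct positions. We assume that the ones we use exist. Each equals the corresponding moment of $\eta$, whatever the noise law. The mean is $m=R\prod_p\mu_p$, and a moment of order $k$ is *normalized* by dividing it by $m^k$.

**Definition 2.2 (Simple Networks).** A network is *simple* if its bonds are distinct sets of size at least two. We encode it by the array $r=(r_A)_{A\subseteq P,\,|A|\ge2}$, with $r_A=1$ when $A$ is not a bond. Thus $r$ records both topology and ranks. A *relabelling* is a permutation of $P$ that fixes every visible factor.

**Definition 2.3 (Standard Prior Classes).** We consider three classes.

- **Gaussian:** every factor is Gaussian. Put $s_p=\sigma_p/|\mu_p|$.
- **Gamma:** every factor is Gamma distributed. Put $s_p=\sigma_p/\mu_p$, so that the shape is $s_p^{-2}$.
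- **Bounded:** the entries of factor $p$ have the law of $\mu_p+\sigma_p\xi_p$, where $\xi_p$ is a fixed bounded variable with mean $0$ and variance $1$. Put $s_p=\sigma_p/\mu_p$.

Let $\kappa_{p,j}$ be the $j$-th cumulant of $\theta^{(p)}/\mu_p$. Then $\kappa_{p,1}=1$ and $\kappa_{p,2}=\sigma_p^2/\mu_p^2$. In each standard class, $\kappa_{p,j}$ is a polynomial in $s_p$, divisible by $s_p^3$ when $j\ge3$.

**Proposition 2.4 (Moments of All Orders).** Given positions $\mathbf i_1,\dots,\mathbf i_k$, let $\tau_p$, for $p\in V$, be the partition of $[k]$ according to the index in mode $p$. For $p\in H$, let $\tau_p$ have a single block. Then
$$\frac{\mathbb E[\eta_{\mathbf i_1}\cdots\eta_{\mathbf i_k}]}{m^k}=\sum_{(\psi_p)}\ \prod_{p\in P}\prod_{B\in\psi_p}\kappa_{p,|B|}\ \prod_e r_e^{\,|\bigvee_{p\in e}\psi_p|-k}.\tag{1}$$
Here each $\psi_p$ ranges over the partitions refining $\tau_p$, and $|\bigvee\psi_p|$ is the number of blocks of the finest common coarsening.

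*Proof.* Expand the product over $k$ copies of $\beta$, and apply the moment–cumulant formula to each factor. By independence, a block of $\psi_p$ contributes only when all its members refer to the same entry of $\theta^{(p)}$. This requires $\psi_p$ to refine $\tau_p$, and the copies of $\beta_e$ to be constant on the blocks of $\psi_p$ for every $p\in e$. That leaves $r_e^{|\bigvee_{p\in e}\psi_p|}$ choices for bond $e$. ∎

### 2.1 The Second-Order Equations

Define
$$\lambda_p=\frac{\sigma_p^2}{\mu_p^2D_p},\qquad \lambda^A=\prod_{p\in A}\lambda_p,\qquad J(A)=\prod_e r_e^{(|e\cap A|-1)_+}.$$
Note that $J(A)=1$ for $|A|\le1$, and that
$$\prod_{p\in A}\kappa_{p,2}\prod_{e\cap A\ne\emptyset}r_e^{-1}=\lambda^AJ(A).\tag{2}$$

**Lemma 2.5 (Second Moments and Rank Products).** If $\mathbf i$ and $\mathbf j$ agree exactly on the modes in $S$, then
$$\mathbb E[\eta_{\mathbf i}\eta_{\mathbf j}]/m^2=\sum_{A\subseteq S\cup H}\lambda^AJ(A).\tag{3}$$
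Hence the observable moments of order at most two are equivalent to $m$ together with
$$w_S=\sum_{B\subseteq H}\lambda^{S\cup B}J(S\cup B),\qquad S\subsetneq V.\tag{4}$$
For $|A|\ge2$, put $\rho_A=\prod_{e\supseteq A}r_e$. In a simple network,
$$\rho_A=\prod_{B\subseteq A}J(B)^{(-1)^{|B|}},\qquad r_A=\prod_{B\supseteq A}\rho_B^{(-1)^{|B\setminus A|}}.\tag{5}$$
In particular, $J$ determines $r$.

*Proof.* In (1) with $k=2$, let $A$ be the set of factors whose partition has one block. Then (2) gives (3). The right side of (3) is $\sum_{S'\subseteq S}w_{S'}$, and Möbius inversion recovers the $w_S$.

For (5), write $(|e\cap B|-1)_+=|e\cap B|-1+\mathbf 1[e\cap B=\emptyset]$. The alternating sum of this expression over $B\subseteq A$ is $\mathbf 1[A\subseteq e]$ when $|A|\ge2$. This proves the first identity, and the second is Möbius inversion. ∎

In the notation of da Silva et al. (2026), $w_S=v_S/m^2$ for $S\neq\emptyset$, where $v_S$ is the pure interaction term. Also $w_\emptyset=1+C_\emptyset/m^2$, where $C_\emptyset$ is the covariance of two entries sharing no index. That paper sets $C_\emptyset=0$, which by (4) holds only when there is no hidden factor.

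## 3 TWO CAUTIONARY TALES

In this section the priors are Gaussian or Gamma. We show that some ranks are invisible to all moments, and that others are visible only at high order.

### 3.1 Networks That Are Not Simple

**Proposition 3.1 (Non-identifiability Without Simplicity).** If a network is not simple, the law of the data does not identify its ranks.

*Proof.* Two bonds on the same factors can be merged into one index, so only the product of their ranks matters. For example, the pairs $(2,6)$ and $(3,4)$ give the same law for all hyperparameters.

A bond $e=\{p\}$ can be summed out inside factor $p$. The resulting entries are again independent Gaussian, respectively Gamma, variables, with mean $r_e\mu_p$ and variance $r_e\sigma_p^2$. Any change of $r_e$ can therefore be offset by changing $(\mu_p,\sigma_p)$. ∎

Summing out a one-factor bond in this way leaves $\lambda$ and $J$ unchanged. We use this fact below.

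### 3.2 No Fixed Order Suffices

A *graph network* is a simple network whose bonds all have two factors and rank at least two.

**Proposition 3.2 (The Required Order Is Unbounded).** For all $M\ge3$ and $k$, there is a connected graph network, with all hidden degrees at least three, that has the following property. For a nonempty open set of hyperparameters, its observable moments of order at most $k$ are matched by ranks on the same graph with a different product $R$.

*Proof.* By (1), the normalized moments of order at most $k$ form a polynomial map $\Phi(\lambda)$ into a space whose dimension depends only on $M$ and $k$. Among connected graph networks with hidden degrees at least three, choose one that maximizes the dimension of the Zariski closure $X$ of the image of $\Phi$.

Add a hidden factor $h$, joined to the visible factors $1,2,3$ by bonds of rank $j\in\{2,3\}$. Call the new moment map $\Phi_j(\lambda,\lambda_h)$. At $\lambda_h=0$ the new factor is constant and its bonds can be summed out, so $\Phi_j(\lambda,0)=\Phi(\lambda)$. The Zariski closure of the image of $\Phi_j$ is irreducible and contains $X$. By maximality it equals $X$.

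Choose a generic positive $\lambda^*$. Then $\Phi(\lambda^*)$ is a smooth point of $X$, and $\Phi$ is a submersion at $\lambda^*$ into the real points of $X$. By the implicit function theorem, for all $(\lambda,\lambda_h)$ near $(\lambda^*,0)$ there is $\lambda'$ near $\lambda^*$ with $\Phi_3(\lambda',\lambda_h)=\Phi_2(\lambda,\lambda_h)$. Restrict to $\lambda_h>0$, and rescale one factor to match the means. ∎

## 4 THE GENERAL TALE: EVERY SIMPLE NETWORK IS IDENTIFIABLE

We now show that Proposition 3.1 describes the only obstruction. We first reduce the problem to scalar random variables, and then combine the information from different modes.

### 4.1 Closed Networks and Their Moments

A *closed network* is one in which all factors are hidden. Its normalized value is the scalar
$$T(s)=\frac1R\sum_\beta\prod_p\frac{\theta^{(p)}_{\beta_p}}{\mu_p}.$$
Recall that a *Nash map* is a real analytic semialgebraic map.

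**Proposition 4.1 (Rigidity of Moment Matching).** Let $T$ and $T'$ be the values of two closed networks, not necessarily simple, on the same factors and in the same standard prior class. Let $s'=f(s)$ be a Nash map from an open box $U$ of admissible parameters to admissible parameters. Suppose that
$$\mathbb E\,T(s)^k=\mathbb E\,T'(f(s))^k\qquad\text{for all }k\ge1\text{ and }s\in U.$$
Then there is a permutation $\pi$ of the factors such that $\lambda'_{\pi(p)}=\lambda_p$ on $U$ and $J'(\pi A)=J(A)$, for all $p$ and $A$.

Appendix A gives the proof. The idea is that the moment identities persist when $f$ is continued to complex $s$. There the logarithmic growth of the moments splits into one term for each factor, and the singularities of these terms force $f$ to act on each coordinate separately.

### 4.2 Rank Identifiability Analysis

**Theorem 4.2 (Identifiability of All Simple Networks).** Fix $M\ge3$, the set of factors $P$, and a standard prior class. There is an integer $K$ such that the following holds whenever $N_1,\dots,N_M\ge K$.

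For every simple network $r$ on $P$ and Lebesgue-almost every $(\mu,\sigma)$, suppose that a simple network $r'$ on $P$, with any hyperparameters in the class, has the same observable moments of order at most $K$. Then some relabelling $\pi$ satisfies
$$r'_{\pi A}=r_A\ \text{ for all }A,\qquad\lambda'_{\pi(p)}=\lambda_p\ \text{ for all }p.$$

*Proof.* **Step 1: finitely many moments.** By (1), each normalized observable moment is a polynomial in the $s_p$ and the $1/r_A$. Consider the differences between these polynomials at $(s,1/r)$ and at $(s',1/r')$, over all orders and all patterns of distinct positions. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them. Let $K$ be the largest order among these generators. Agreement up to order $K$ then implies agreement of all these polynomials, including those whose pattern needs a larger tensor.

**Step 2: an analytic family of counterexamples.** There are countably many $r'$, so we may fix one. The pairs $(s,s')$ for which the normalized moments agree up to order $K$ but the conclusion fails form a semialgebraic set. It suffices to show that its projection to $s$ is null.

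Suppose it is not. A semialgebraic set whose projection has positive measure contains the graph of a Nash map on an open box (Bochnak et al., 1998, Chapter 2). Let $s'=f(s)$, $s\in U$, be such a map. By Step 1, all normalized observable moments agree along it.

**Step 3: deleting one visible factor.** Fix $j\in V$, and take $k$ distinct positions that differ only in mode $j$. Given the factors other than $j$, their rates are independent with common mean $mT_j$. Here $T_j$ is the value of the closed network on $P\setminus\{j\}$ obtained by replacing factor $j$ with its mean. The normalized observable moment at these positions is therefore $\mathbb E\,T_j^k$. This closed network has the same $\lambda_p$ and $J(A)$ as the original one, for $p\ne j$ and $A\not\ni j$.

Apply Proposition 4.1 for each fixed value of $s_j$. Some permutation $\pi_j$ of $P\setminus\{j\}$ occurs for uncountably many values. By analyticity, $\lambda'_{\pi_j(p)}=\lambda_p$ on all of $U$ for every $p\neq j$. Moreover $J'(\pi_jA)=J(A)$ whenever $j\notin A$.

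**Step 4: gluing.** The $\lambda_p$ are $n$ distinct functions on $U$. By Step 3, each occurs among the $n$ functions $\lambda'_q$. Hence exactly one permutation $\pi$ of $P$ satisfies $\lambda'_{\pi(p)}=\lambda_p$ for all $p$. It extends every $\pi_j$, so it fixes every $j\in V$. After relabelling,
$$\lambda'=\lambda\ \text{ on }U,\qquad J'(A)=J(A)\ \text{ whenever }A\not\supseteq V.\tag{6}$$
In particular, each $s'_p$ is a constant multiple of $s_p$. The moment identities are thus polynomial identities in $s$.

**Step 5: sets containing every visible factor.** Choose three positions such that

- the first and second agree exactly in mode $1$;
- the first and third agree exactly in mode $2$;
- the second and third agree exactly in modes $3,\dots,M$.

Fix $A\supseteq V$, and extract from (1) the terms proportional to $\prod_{p\in A}s_p^2$. Since $s_p^3$ divides $\kappa_{p,3}$, each $p\in A$ must pair two of the three positions, and the other factors must pair none. These terms correspond to the decompositions $A=A_1\sqcup A_2\sqcup A_3$ with $1\in A_1$, $2\in A_2$ and $\{3,\dots,M\}\subseteq A_3$.

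A bond that meets $l$ of the three parts contributes $r_e^{-\min(l,2)}$. Checking $l=0,1,2,3$ gives
$$\min(l,2)=\sum_{i=1}^3\mathbf 1[e\cap(A\setminus A_i)\ne\emptyset]-\mathbf 1[e\cap A\ne\emptyset].$$
By (2), the extracted terms sum to
$$\frac{\lambda^A}{J(A)}\sum_{(A_1,A_2,A_3)}J(A\setminus A_1)\,J(A\setminus A_2)\,J(A\setminus A_3).$$
No set $A\setminus A_i$ contains $V$. By (6), the positive sum is the same for both models, and therefore $J'(A)=J(A)$.

Thus $J'=J$, and (5) gives $r'=r$. The conclusion holds along the graph of $f$, contrary to the choice of $f$. ∎

Combining this theorem with Proposition 3.1 gives the characterization.

**Corollary 4.3 (Exact Criterion).** Let $M\ge3$, and let the priors be Gaussian or Gamma. For a given topology, finitely many observable moments identify every rank vector up to relabelling, for almost all hyperparameters, if and only if the topology is simple.

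## 5 SHORTER TALES: CLOSED FORMS FROM SECOND MOMENTS

Many networks need only the first two moments. In this section the priors are arbitrary, the topology is given, and all ranks are at least two. *Second-order identifiable* means that the observable moments of order at most two determine the ranks up to relabelling, for all ranks and **all** hyperparameters.

### 5.1 Networks Without Hidden Factors

**Theorem 5.1 (Criterion Without Hidden Factors).** Let $H=\emptyset$. The network is second-order identifiable if and only if it is simple and some subset of $V$ of size at least two is not a bond. If $e$ is the only bond containing two given factors $p\ne q$, then
$$r_e=\frac{w_{\{p,q\}}}{w_{\{p\}}w_{\{q\}}}.\tag{7}$$

*Proof.* Here $w_S=\lambda^SJ(S)$, so $w_{\{p\}}=\lambda_p$. The moments are therefore equivalent to $m$, $\lambda$, and the values $J(S)$ for $S\ne V$. This gives (7). If the network is not simple, even the whole function $J$ does not determine the ranks.

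Suppose it is simple. By (5), knowing $J(S)$ for all $S\neq V$ is equivalent to knowing $\rho_A$ for all $A\ne V$. If some $A$ is not a bond, the equation $r_A=1$ in (5) determines $\rho_V$, and hence all ranks. If every $A$ is a bond, set all ranks to $4$ and then multiply each $r_A$ by $2^{(-1)^{|V\setminus A|}}$. This changes the ranks but no $\rho_A$ with $A\ne V$. ∎

Formula (7) covers CP, TT, TR, lattices and fully connected networks at once. For the ring it returns the rank $r_p$ between modes $p$ and $p+1$. This corrects the value $r_pr_{p-1}/r_{p+1}$ given for the same statistic in the appendix of da Silva et al. (2026).

### 5.2 The Tucker Model

#### 5.2.1 The Model and Its Moments

The Tucker model has one hidden factor, the core $G$, joined to each $p\in V$ by a bond of rank $r_p$. By (4),
$$w_S=\lambda^S\Big(1+\lambda_G\prod_{p\in S}r_p\Big).\tag{8}$$

#### 5.2.2 Rank Identifiability Analysis

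**Theorem 5.2 (Closed-Form Tucker Ranks).** The Tucker model is second-order identifiable for every $M\ge3$. For distinct modes $p,q,l$, put
$$g=w_\emptyset-1,\qquad\gamma_{pq}=\frac{w_\emptyset\,w_{\{p,q\}}}{w_{\{p\}}w_{\{q\}}}-1,\qquad z_p=\sqrt{\frac{\gamma_{pq}\gamma_{pl}}{g\,\gamma_{ql}}}.$$
Then
$$r_p=\frac{1+z_p}{1-gz_p}.$$

*Proof.* By (8), $g=\lambda_G>0$ and
$$\gamma_{pq}=\frac{(1+g)(1+gr_pr_q)}{(1+gr_p)(1+gr_q)}-1=g\cdot\frac{r_p-1}{1+gr_p}\cdot\frac{r_q-1}{1+gr_q}>0 .$$
Hence $z_p=(r_p-1)/(1+gr_p)$. Solving for $r_p$ gives the formula. ∎

**Remark 5.3 (The Earlier Tucker Theorem).** Theorem 5.2 contradicts Theorem 3.4 of da Silva et al. (2026). Their Lemma 3.2 gives the contribution of the core variance as $\sigma_G^2\prod_qr_q^2\mu_q^2$. However, two core entries covary only when all their indices agree, so the correct value is $\sigma_G^2\prod_qr_q\mu_q^2$. The mixed terms need the same correction, after which the linear dependence used in their proof disappears. Their conclusion does hold for a constant core, where $\lambda_G=0$.

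### 5.3 Tree-Like Networks

The next result includes hierarchical Tucker models and all tree tensor networks in Definition 2.1.

**Theorem 5.4 (Criterion for Tree-Like Networks).** Consider a connected graph network in which no cycle passes through a hidden factor. It is second-order identifiable if and only if every hidden factor has degree at least three.

*Proof.* We read (4) as a sum over the states, absent or present, of the hidden factors. A present factor $p$ has weight $\lambda_p$, and a bond $e$ has the invertible weight matrix $\mathbf Q_e=\left(\begin{smallmatrix}1&1\\1&r_e\end{smallmatrix}\right)$.

*Necessity.* Suppose a hidden factor $h$ has a single neighbour $p$. Summing out $h$ gives the constant $1+\lambda_h$ and multiplies $\lambda_p$ by $(1+\lambda_hr_{hp})/(1+\lambda_h)$. Any change of $r_{hp}$ can be absorbed into $\lambda_p$.

Otherwise suppose $h$ has exactly two neighbours $p,q$. Summing it out gives the same constant, rescales $\lambda_p$ and $\lambda_q$, and leaves the weight
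$$\frac{(1+\lambda_h)(1+\lambda_hr_{hp}r_{hq})}{(1+\lambda_hr_{hp})(1+\lambda_hr_{hq})}$$
when both are present. This weight is symmetric in the two ranks, so exchanging them can be absorbed into $\lambda_p$ and $\lambda_q$. When all ranks are distinct, the exchange is not a relabelling. Such a relabelling would swap $p$ and $q$, so both would be hidden, and it would fix all other bonds. A second bond at $p$ would then be $pq$, closing a cycle through $h$.

*Sufficiency.* Every bond at a hidden factor is a bridge. Walking away from the factor along such a bond, without backtracking, always reaches a visible factor. If $M=3$, this forces either $H=\emptyset$ or the Tucker model, and both cases are settled. So let $M\ge4$, in which case $w_S$ is observable for $|S|\le3$.

Fix a bond $e=pq$. If $p$ is visible, put $a=p$. Otherwise, walk from $p$ along two bonds other than $e$ until first reaching visible factors $a$ and $b$. Define $c$, and $d$ if $q$ is hidden, in the same way from $q$. The chosen visible factors are distinct, and together with $H$ they induce a forest.

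For $X=\emptyset$, $\{b\}$ or $\{d\}$, form the observable matrix
$$\mathbf W_X=\begin{pmatrix}w_X&w_{X\cup\{c\}}\\w_{X\cup\{a\}}&w_{X\cup\{a,c\}}\end{pmatrix}.$$
Summing out everything off the path from $a$ to $c$ gives
$$\mathbf W_\emptyset=\mathbf L\mathbf Q_e\mathbf L',\qquad\mathbf W_{\{b\}}=\mathbf L\boldsymbol\Lambda_b\mathbf Q_e\mathbf L',\qquad\mathbf W_{\{d\}}=\mathbf L\mathbf Q_e\boldsymbol\Lambda_d\mathbf L'.$$
Here $\mathbf L$ and $\mathbf L'$ are products of bond matrices and positive diagonal matrices, so they are invertible. The matrices $\boldsymbol\Lambda_b$ and $\boldsymbol\Lambda_d$ are positive and diagonal.

The second entry of $\boldsymbol\Lambda_b$ exceeds the first. Indeed, making $b$ present raises its odds of presence from $0$ to $\infty$. Odds pass from $b$ to $p$ through positive scalings and the strictly increasing maps $x\mapsto(1+rx)/(1+x)$ with $r\ge2$. The same holds for $\boldsymbol\Lambda_d$.

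The ordered eigenvectors of $\mathbf W_{\{b\}}\mathbf W_\emptyset^{-1}=\mathbf L\boldsymbol\Lambda_b\mathbf L^{-1}$ therefore give $\mathbf L$ up to column scaling. If $p$ is visible, $\mathbf L$ is diagonal and is already known up to such scaling. Likewise $\mathbf L'$ is known up to row scaling, using $\mathbf W_\emptyset^{-1}\mathbf W_{\{d\}}$ when $q$ is hidden.

We thus obtain a matrix $\tilde{\mathbf Q}$ equal to $\mathbf Q_e=\mathbf L^{-1}\mathbf W_\emptyset\mathbf L'^{-1}$ up to row and column scalings. These cancel in
$$r_e=\frac{\tilde Q_{11}\tilde Q_{22}}{\tilde Q_{12}\tilde Q_{21}}.\qquad∎$$

## 6 A CONSISTENT RANK ESTIMATION PIPELINE

Suppose we observe $\nu$ independent tensors from the model, each with freshly drawn factors. Let $\Phi_r(s)$ be the vector of normalized observable moments of order at most $K$, and let $\mathcal Y_r$ be its image. Fix an enumeration of the simple networks on $P$.

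1. **Moment estimation.** Average each product of entries over the $\nu$ tensors, and divide by the appropriate power of the sample mean. Call the result $\hat\Phi$.
2. **Matching.** Among the first $\nu$ networks, return the first $r'$ with $\operatorname{dist}(\hat\Phi,\mathcal Y_{r'})\le\nu^{-1/3}$. If there is none, return any network.

**Proposition 6.1 (Strong Consistency).** In the setting of Theorem 4.2, assume $\mathbb E|Y_{\mathbf i}|^{2K}<\infty$. For every simple $r$ and almost all hyperparameters, the output is almost surely a relabelling of $r$ for all large $\nu$.

*Proof.* By the law of the iterated logarithm, $\|\hat\Phi-\Phi_r(s)\|=o(\nu^{-1/3})$ almost surely. So $r$ eventually passes the test. Only finitely many networks precede it. It therefore suffices to show that $\Phi_r(s)\notin\overline{\mathcal Y_{r'}}$ for almost all $s$, whenever $r'$ is not a relabelling of $r$.

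Theorem 4.2 excludes $\mathcal Y_{r'}$. The frontier of a semialgebraic set has smaller dimension than the set (Bochnak et al., 1998, Chapter 2), so $\overline{\mathcal Y_{r'}}\setminus\mathcal Y_{r'}$ has dimension less than $n$. By Theorem 4.2 with $r'=r$, almost every $s$ lies in a finite fibre of $\Phi_r$. Hence $\Phi_r$ has rank $n$ almost everywhere, and the preimage of the frontier is null. ∎

**Remark 6.2 (Replicates Are Needed in General).** Take Gaussian priors and a path through two hidden matrices, with ranks $2,r,2$. The data depend on these matrices only through their $2\times2$ product, which has an almost everywhere positive density for each $r\ge2$. For a single tensor, the total variation distance between the models $r=2$ and $r=3$ is therefore bounded away from one, however large the tensor is.

## 7 DISCUSSION

For Gaussian and Gamma priors, topology prevents rank identification only through one-factor bonds and repeated bonds. In all other cases it affects only the moment order that is needed. Order two suffices for CP, TT, TR, lattices, Tucker and hierarchical Tucker, while networks with many hidden factors on cycles can require arbitrarily high order.

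The general theorem has three limitations. First, the order $K$ comes from Hilbert's basis theorem, so we have no explicit bound on it, and the estimator of Section 6 has no rate or running-time guarantee. Second, the theorem excludes a null set of hyperparameters, which might contain natural choices such as equal priors on all factors. Third, the prior class must be known and must be one of the three standard classes. The results of Section 5 have none of these limitations. Determining how $K$ grows with the number of factors, and whether the null set can be removed, are the main open questions.

## A THEORETICAL DETAILS: PROOF OF PROPOSITION 4.1

In this appendix $n$ is the number of factors of the closed networks, and
$$F(\theta)=\sum_\beta\prod_p\theta^{(p)}_{\beta_p}.$$
Primes refer to the second network.

### A.1 Preliminaries

**Reduction to proportionality.** It suffices to prove the following statement.

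> (∗) There is a permutation $\pi$ such that each $s'_{\pi(p)}$ is a constant multiple of $s_p$ on $U$.

Indeed, (∗) gives $\lambda'_{\pi(p)}=C_p\lambda_p$ for constants $C_p$. Equality of second moments becomes the polynomial identity $\sum_A\lambda^AJ(A)=\sum_A(\lambda')^AJ'(A)$. Its linear terms give $C_p=1$, and the remaining terms give $J'(\pi A)=J(A)$.

By analyticity we may shrink $U$ when proving (∗). For Gaussian and Gamma priors we first sum out all one-factor bonds, as in Proposition 3.1. This only rescales the coordinates $s_p$. So in these two cases **every bond has at least two factors**.

**Complex continuation.** In each case below we use coordinates $x_p$ that are constant multiples of powers of $s_p$. The map $f$ becomes a Nash map $x'=g(x)$ on a box, again called $U$.

**Lemma A.1 (Continuation).** There are a nonzero polynomial $\Delta(x)$ and a connected smooth quasi-affine variety $Z\subset\mathbb C^n\times\mathbb C^n$, with coordinates $(x,x')$, such that:

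1. $x:Z\to\{\Delta\ne0\}$ is a finite unramified covering;
2. $Z$ contains the graph of $g$ over $U\cap\{\Delta\ne0\}$;
3. every entire function that vanishes on this graph vanishes on $Z$.

*Proof.* The Zariski closure of the graph is irreducible, because analytic functions on $U$ form an integral domain. It has dimension $n$, because the coordinates of $g$ are algebraic over $\mathbb C(x)$. Its projection to $x$ is dominant and generically finite, hence a finite unramified covering outside some hypersurface $\{\Delta=0\}$. Let $Z$ be the part above $\{\Delta\neq0\}$. It is Zariski open in an irreducible variety, and so it is connected.

Near a point of the graph, $x$ is a holomorphic chart in which the graph is an open piece of $\mathbb R^n$. The identity theorem gives the last claim. ∎

### A.2 Gamma priors

We use the shapes $x_p=s_p^{-2}$ as coordinates and take all scales equal to one. Then $T=F(\theta)/(R\prod_px_p)$.

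**Lemma A.2 (Gamma Moment Asymptotics).** For fixed positive $x$, as $k\to\infty$,
$$\mathbb E\,T^k\sim\frac{R}{\prod_p\Gamma(x_p)}\ \Gamma(k)^n\ k^{\sum_px_p}\ \Big(R\prod_px_p\Big)^{-k}.$$

*Proof.* Each factor is the product of its total mass, which is Gamma with shape $D_px_p$, and an independent Dirichlet array $X^{(p)}$. Thus
$$\mathbb E\,F(\theta)^k=\mathbb E\,F(X)^k\prod_p\frac{\Gamma(D_px_p+k)}{\Gamma(D_px_p)}.$$
Draw one index from each probability array $X^{(p)}$, independently. Then $F(X)$ is the probability that the draws agree on every bond. Independent variables that agree almost surely are constant. Hence $F(X)\le1$, with equality exactly at the $R$ points where, for some $\beta$, every $X^{(p)}$ is the point mass at $\beta_p$.

Fix $\beta$, and put $\delta_p=1-X^{(p)}_{\beta_p}$ and $\Pi=\prod_p(1-\delta_p)$. Any other consistent draw differs from $\beta$ in at least two factors, so
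$$\Pi\le F(X)\le\Pi+\sum_{p<q}\delta_p\delta_q .$$
For each $\varepsilon\in(0,1)$ it follows that $\Pi\le F(X)\le\Pi^{1-\varepsilon}$ near this maximizer. The moments of the Beta distribution give
$$\mathbb E\,\Pi^t=\prod_p\frac{\Gamma(x_p+t)\,\Gamma(D_px_p)}{\Gamma(x_p)\,\Gamma(D_px_p+t)},$$
which is asymptotic to a constant times a power of $t$.

Both $\mathbb E F(X)^k$ and $\mathbb E\,\Pi^k$ receive exponentially small contributions away from their respective maximizers. Letting $\varepsilon\to0$ therefore gives $\mathbb E F(X)^k\sim R\,\mathbb E\,\Pi^k$. Thus $\mathbb E F(\theta)^k\sim R\prod_p\Gamma(x_p+k)/\Gamma(x_p)$, and $\Gamma(x+k)\sim\Gamma(k)k^x$ completes the proof. ∎

**Proof of (∗) for Gamma priors.** Comparing the asymptotics of the two networks gives, on $U$,
$$R\prod_px_p=R'\prod_qx'_q,\qquad\sum_px_p=\sum_qx'_q,\qquad\frac{R}{\prod_p\Gamma(x_p)}=\frac{R'}{\prod_q\Gamma(x'_q)}.\tag{9}$$
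Since $1/\Gamma$ is entire, these identities hold on $Z$.

Fix $p$. For all but finitely many integers $j\ge0$, the polynomial $\Delta$ does not vanish identically on the hyperplane $\{x_p=-j\}$. Take a small connected open piece $\Omega_j$ of the preimage of this hyperplane in $Z$. The left side of the last identity in (9) vanishes on $\Omega_j$. Hence one of the functions $1/\Gamma(x'_q)$ vanishes identically there, and that $x'_q$ is a constant nonpositive integer on $\Omega_j$. One index $q=\pi(p)$ occurs for infinitely many $j$.

For $i\ne p$, the derivative $\zeta=\partial x'_q/\partial x_i$ is an algebraic holomorphic function on $Z$ that vanishes on these $\Omega_j$. If $\zeta\not\equiv0$, it satisfies an equation $\sum_lc_l(x)\zeta^l=0$ with polynomial coefficients and $c_0\ne0$. Then $c_0$ would vanish on infinitely many hyperplanes, which is impossible.

So on $U$ the function $x'_{\pi(p)}$ depends only on $x_p$. It is not constant, since it takes both positive and nonpositive values on $Z$. Hence $\pi$ is injective, and so it is a permutation. The second identity in (9) now gives $x'_{\pi(p)}=x_p+b_p$ for constants $b_p$. The first identity forces $b_p=0$. ∎

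### A.3 Gaussian and bounded priors

These two cases share one argument. Throughout, $k$ runs through the even integers. We construct entire functions $G_k$ on $\mathbb C^n$, scales $a_k\to\infty$, and a continuous function $u$ with three properties:

- **(P1)** $a_k^{-1}\log|G_k|\le u+o(1)$, uniformly on compact subsets of $\mathbb C^n$.
- **(P2)** $a_k^{-1}\log|G_k|\to u$ at every real point.
- **(P3)** $G_k(x)=G'_k(x')$ on $Z$.

#### A.3.1 Moment growth for bounded priors

Put $x_p=s_p$. Let $b_p^-<0<b_p^+$ be the endpoints of the support of $\xi_p$, and write $\ell_p^\pm=1+b_p^\pm x_p$. Define
$$G_k=\mathbb E\,T(x)^k,\qquad a_k=k,\qquad u=\sum_p\log\max(|\ell_p^+|,|\ell_p^-|).$$
For complex $x$, the value $T(x)$ is an average of products of terms $1+x_p\xi$ with $\xi\in[b_p^-,b_p^+]$. Hence $|T|\le e^u$, which gives (P1).

Equality holds when each factor is constant at a suitable endpoint, and this configuration lies in the support. For real $x$ we thus have $G_k^{1/k}\to\operatorname{ess\,sup}|T|=e^u$, which is (P2). Lemma A.1 gives (P3).

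#### A.3.2 Moment growth for Gaussian priors

Let $d_p=\prod_{e\ni p,\,|e|=2}r_e$, and let $L_p(\theta)$ be the sum of the entries of $\theta^{(p)}$ divided by $\sqrt{d_p}$.

**Lemma A.3 (Extremal Configurations).** Suppose every factor of $\omega$ has Euclidean norm one. Then $|F(\omega)|\le1$, and equality implies $|L_p(\omega)|\le1$ for all $p$. For every sign vector $\epsilon\in\{\pm1\}^n$, some such $\omega$ has $|F(\omega)|=1$ and $L_p(\omega)=\epsilon_p$ for all $p$.

*Proof.* We use induction on the number of bonds; with no bonds the inequality is clear. Fix a bond $e$, and let $\omega_a^{(p)}$ be the slice with $\beta_e=a$. The induction hypothesis, followed by Cauchy–Schwarz on two factors of $e$, gives
$$|F(\omega)|\le\sum_a\prod_{p\in e}\|\omega_a^{(p)}\|\le1 .$$
If $|e|\ge3$ and $p\in e$, Cauchy–Schwarz on two other factors bounds the sum by $\max_a\|\omega_a^{(p)}\|$. So when $|F(\omega)|=1$, the factor $\omega^{(p)}$ is supported on a single slice of each such bond. It then has at most $d_p$ nonzero entries, which gives $|L_p|\le1$.

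For the last claim, give $\omega^{(p)}$ the value $\epsilon_p/\sqrt{d_p}$ on the entries where all its bonds with $|e|\ge3$ have index $1$, and the value zero elsewhere. ∎

Put $x_p=\sqrt{d_p}/s_p$. Scale factor $p$ to have variance $1$ and mean $x_p/\sqrt{d_p}$. Then $E_k(x)=\mathbb E F(\theta)^k$ is a polynomial in $x$. Define
$$G_k=(\mathrm e/k)^{nk/2}E_k,\qquad a_k=\sqrt k,\qquad u=\sum_p|\operatorname{Re}x_p|.$$
Shifting the Gaussian density gives
$$E_k(x)=\exp\Big(-\sum_p\frac{D_px_p^2}{2d_p}\Big)\ \mathbb E\Big[F(\xi)^k\exp\Big(\sum_px_pL_p(\xi)\Big)\Big],\tag{10}$$
where $\xi$ has independent standard Gaussian entries. Both sides are entire, so (10) holds for complex $x$.

*Proof of (P1).* Write $\xi^{(p)}=\varrho_p\omega^{(p)}$ in polar coordinates. Laplace's method around $\varrho_p=\sqrt k$ gives, uniformly for bounded real $c$,
$$\mathbb E[\varrho_p^k\,\mathrm e^{c\varrho_p}]=(k/\mathrm e)^{k/2}\exp\big(c\sqrt k+O(\log k)\big).$$
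Fix $\varepsilon>0$. By Lemma A.3 and compactness, there is $\delta>0$ such that $|F(\omega)|\ge1-\delta$ implies $|L_p(\omega)|\le1+\varepsilon$ for all $p$. By (10), these $\omega$ contribute at most $\exp((1+\varepsilon)u\sqrt k+O(\log k))$ to $|G_k|$. The other $\omega$ contribute at most $(1-\delta)^k\mathrm e^{O(\sqrt k)}$. Both bounds are uniform for $x$ in a compact set.

*Proof of (P2).* For real $x$ the integrand in (10) is nonnegative. Take $\omega$ from Lemma A.3 with $x_pL_p(\omega)=|x_p|$, and restrict the integral to the ball $\|\xi-\sqrt k\,\omega\|\le k^{-1/2}$. On this ball,
$$F(\xi)^k=k^{nk/2}\mathrm e^{O(1)},\qquad\|\xi\|^2=nk+O(1),\qquad\sum_px_pL_p(\xi)=u\sqrt k+O(1).$$
The ball has volume $k^{-O(1)}$. Hence $\log G_k\ge u\sqrt k-O(\log k)$, and (P1) supplies the matching upper bound.

*Proof of (P3).* On $U$ we have $\mathbb E\,T^k=E_k/E_1^k$ with $E_1>0$, and (P2) gives $G_k^{1/k}\to1$. Taking $k$-th roots in the moment identities therefore shows that $E_1(x)=E_1'(x')$ on the graph of $g$. Hence $G_k=G'_k$ on the graph, and so on $Z$.

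#### A.3.3 From moment growth to rigidity

In both cases
$$u=u_0+\sum_p|y_p|.$$
For Gaussian priors, $u_0=0$ and $y_p=\operatorname{Re}x_p$. For bounded priors, $u_0=\frac12\sum_p\log|\ell_p^+\ell_p^-|$ and $y_p=\frac12\log|\ell_p^+/\ell_p^-|$, away from the zeros of the $\ell_p^\pm$.

Prescribing the strict signs of all $y_p\in[-\infty,\infty]$ defines a *chamber* in $\mathbb C^n$. Each chamber is a product of half-planes, discs or exteriors of discs. It is connected, it contains real points, and $u$ is pluriharmonic on it. The union of the chambers is dense.

**Lemma A.4 (The Upper Bound Cannot Be Improved).** There is no nonempty open set on which, for some $\delta>0$, the inequality $a_k^{-1}\log|G_k|\le u-\delta$ holds for all large $k$.

*Proof.* On a chamber, $\varphi_k=a_k^{-1}\log|G_k|-u$ is subharmonic. Let $O$ be the set of points of the chamber that have a neighbourhood on which $\limsup_k\sup\varphi_k<0$. This set is open.

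To see that it is also closed in the chamber, let $z$ be a limit point. Choose $\varepsilon$ such that the closed ball of radius $2\varepsilon$ about $z$ lies in the chamber. Some small ball $B'\subset B(z,\varepsilon/2)$ satisfies $\varphi_k\le-\delta$ on $B'$, for some $\delta>0$ and all large $k$. For every $z'\in B(z,\varepsilon/2)$, the ball $B(z',\varepsilon)$ contains $B'$. The sub-mean-value inequality and (P1) give
$$\varphi_k(z')\le-\delta\,\frac{\operatorname{vol}B'}{\operatorname{vol}B(0,\varepsilon)}+o(1),$$
uniformly in $z'$. Thus $z\in O$.

By (P2), $O$ contains no real point. Since the chamber is connected, $O$ is empty. ∎

**Lemma A.5 (Equal Growth).** On $Z$ we have $u(x)=u'(x')$, and the map $x':Z\to\mathbb C^n$ is open.

*Proof.* Suppose $u(x)>u'(x')$ at some point. By (P3), and (P1) for the second network, there is $\delta>0$ such that $a_k^{-1}\log|G_k(x)|\le u(x)-\delta$ near that point for all large $k$. Since $x$ is an open map, this contradicts Lemma A.4. So $u(x)\le u'(x')$ on $Z$.

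Next suppose that $x'$ has an infinite fibre. This fibre is an algebraic variety, so some $x_p$ takes all but finitely many complex values on it. Now $u$ is a sum of one-variable functions, each bounded below on $\mathbb C$ and unbounded above on every cofinite set. Hence $u(x)$ is unbounded on the fibre, whereas $u'(x')$ is constant. This contradicts $u\le u'$.

Thus $x'$ has finite fibres. A holomorphic map with finite fibres between complex manifolds of equal dimension is open. Repeating the first argument with the networks exchanged gives $u'\le u$. ∎

**Proof of (∗) for Gaussian and bounded priors.** In the bounded case, remove from $Z$ the zeros of all $\ell_p^\pm$ and $\ell_q'^\pm$. These are proper analytic subsets, so $Z$ remains connected. In both cases $u_0$, $u_0'$, $y_p$ and $y'_q$ are now real analytic on $Z$.

Fix $\epsilon\in\{\pm1\}^n$. The subset of $Z$ where $y$ has signs $\epsilon$ is nonempty and open. On some smaller open set, $y'$ has constant signs $\epsilon'$. By Lemma A.5 and analytic continuation,
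$$u_0+\epsilon\cdot y=u_0'+\epsilon'\cdot y'\qquad\text{on all of }Z.$$
The functions $y_p$ are linearly independent, so the map $\epsilon\mapsto\epsilon'$ is injective and hence bijective. Summing over $\epsilon$ gives $u_0=u_0'$.

It follows that the two sets of functions $\{\epsilon\cdot y\}$ and $\{\epsilon'\cdot y'\}$ coincide. Their convex hull is an $n$-dimensional parallelepiped. Its edge vectors are the $\pm2y_p$, and they are also the $\pm2y'_q$. Therefore
$$y'_{\pi(p)}=\pm y_p$$
for some permutation $\pi$. For Gaussian priors, $x$ and $x'$ are positive on $U$. So $x'_{\pi(p)}=x_p$, which proves (∗).

For bounded priors, renumber the second network so that $\pi$ is the identity. Exchange the names of $b_p'^+$ and $b_p'^-$ where necessary, so that $y_p'=y_p$. These two endpoints still have opposite signs. Shrink $U$ so that the graph of $g$ lies in $Z$.

On $U$ we have $\ell_p'^+/\ell_p'^-=\pm\ell_p^+/\ell_p^-$, so $x'_p$ depends only on $x_p$. The identity $u_0+\sum_py_p=u_0'+\sum_py_p'$ reads $\sum_p\log|\ell_p'^+/\ell_p^+|=0$. Its terms depend on separate variables, so each is constant. Hence
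$$1+b_p'^+x_p'=C_p(1+b_p^+x_p),\qquad1+b_p'^-x_p'=\pm C_p(1+b_p^-x_p)$$
for nonzero constants $C_p$. Differentiating in $x_p$ gives $b_p'^-/b_p'^+=\pm b_p^-/b_p^+$. Both ratios are negative, so the sign is $+$. Subtracting the two equations now yields
$$(b_p'^+-b_p'^-)\,x_p'=C_p\,(b_p^+-b_p^-)\,x_p .$$
This proves (∗) and completes the proof of Proposition 4.1. ∎
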